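# Reinforcing Every Profitable Action: A Short Proof of the Crawford–Haller Theorem on Repeated Coordination Games

Claude

*Autonomous unpublished manuscript*

Crawford and Haller (1990) showed that, in a discounted two-player repeated game with finitely many actions and identical preferences, subgame-optimal attainable strategies form a subgame-perfect equilibrium. This paper gives a short, self-contained proof. It adds a little weight to every profitable action at once, and needs no symmetrization of deviations, no division into cases, and no mixing of repeated-game strategies. Attainability may be defined by invariance under relabelings of the game, or by Crawford and Haller's partitions, provided undistinguished actions lead to matching subgames. An example shows that without this proviso the partition version can fail.

KEYWORDS: Attainable strategies, common payoffs, repeated games, subgame perfection, symmetry.

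## 1. INTRODUCTION

PARTNERS WHO WANT THE SAME THING may fail to coordinate because they have no shared names for their options. Crawford and Haller (1990), henceforth CH, model this by confining the players of a repeated game to *attainable* strategy combinations, which treat alike whatever the players cannot yet tell apart. Their Theorem 1 says that a combination that is best among the attainable ones in every subgame is a subgame-perfect equilibrium of the unrestricted game. The difficulty is that a unilateral deviation usually destroys attainability, so optimality does not directly exclude it.

CH start from a profitable deviation and repair it. They replace it by an equivalent strategy that treats the deviator's undistinguished actions symmetrically, a step they state without proof. They then separate two cases, according to whether the players' positions are distinguished. In the harder case both players mix the repaired strategy into their play. The short argument of Emmons et al. (2022) for finite normal-form games likewise picks one deviation and spreads it over symmetric players.

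The proof given here has nothing to repair. Fix a history, and consider all the actions, of either player, that would be profitable there. This set is defined by payoffs alone, so it already respects the symmetries. Giving each of its members a little extra weight therefore preserves attainability, and it raises the common payoff unless the set is empty. A telescoping sum then excludes longer deviations. The idea of reinforcing all profitable actions comes from Nash (1951).

One point about definitions should be made at the outset. CH define attainability verbally, and their Appendix leaves open which distinctions a given history creates. We formalize the verbal definition as invariance under relabelings, and prove the theorem for every finite stage game, horizon, discount factor below one, and common language. The same proof covers the partitions of their Appendix whenever undistinguished actions lead to matching subgames. CH do not state this proviso, but their theorem can fail without it.

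Section 2 illustrates the argument, Section 3 gives the definitions, and Section 4 contains the proof. Section 5 shows why the proviso is needed, and Section 6 discusses earlier work. The Appendix translates CH's partitions into our terms.

## 2. AN EXAMPLE

Two players, R and C, each choose among actions 1 through 4. Both receive 1 if the choices agree and 0 otherwise. Suppose that R has played 1, C has played 2, and one stage remains. Without shared names, the players can describe three kinds of action: *stay* (1 for R, 2 for C), *switch* (2 for R, 1 for C), and *fresh* (3 or 4 for either). Attainable play gives the same probability to all actions of the same kind.

Suppose each player puts probability $1/3$ on staying and $1/3$ on each fresh action. The payoff is $2/9$. R could earn $1/3$ by playing 3, but this does not directly show that the combination is suboptimal, because the deviation singles out one player and one fresh action.

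Now list all the profitable actions. For each player they are the switch and the two fresh actions, each of which gains $1/9$. The list consists of whole kinds. Adding weight $\varepsilon>0$ to its six members and rescaling thus gives an attainable combination, with payoff

$$
\frac{2\varepsilon/3+2(1/3+\varepsilon)^2}{(1+3\varepsilon)^2}=\frac29+\frac{2\varepsilon/3}{(1+3\varepsilon)^2}>\frac29. \tag{1}
$$

The coefficient $2/3$ is the sum of the six gains. Section 4 repeats this calculation in general.

## 3. REPEATED COORDINATION GAMES

The players have disjoint finite action sets $A_R$ and $A_C$, with union $A$. A *reply* to an action is any action of the other player. When $x$ meets the reply $y$, both players receive $r(x,y)=r(y,x)$. The game is repeated finitely or infinitely often, with observed actions and discount factor $a\in[0,1)$. Nothing else is assumed about $r$.

A history $h$ lists the unordered pairs of actions played so far, and $hxy$ is $h$ followed by $\{x,y\}$. Like CH's Appendix, we use behavior strategies. A combination $\sigma$ assigns to each nonterminal history $h$ a function $\sigma_h:A\to[0,1]$ that sums to one over $A_R$ and over $A_C$. Payoffs in the subgame $h$ are discounted to its start, and are zero if $h$ is terminal.

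A *relabeling* is a permutation of $A$ that preserves or exchanges $A_R$ and $A_C$ and leaves $r$ unchanged. Fix a group $G$ of relabelings. With no common language, $G$ contains all of them. A common language reduces $G$ to those that preserve what the language names. Relabelings act on histories pair by pair, and $G_h$ denotes the subgroup that fixes $h$.

Actions $x$ and $x'$, possibly of different players, are *undistinguished at $h$* if $x'=gx$ for some $g\in G_h$. A function on $A$ is *symmetric at $h$* if it takes equal values on such actions. A combination is *attainable in the subgame $h$* if

$$
\sigma_{gk}(gx)=\sigma_k(x)\quad\text{for all } g\in G_h,\ x\in A,\text{ and histories } k \text{ of that subgame.} \tag{2}
$$

It is *optimal* there if it is attainable and no attainable combination pays more. It is *subgame-optimal* if it is optimal in every subgame, including the whole game.

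The proof uses only two consequences of these definitions.

**(F) Free first stage.** *If $\sigma$ is attainable in the subgame $h$, then $\sigma_h$ is symmetric at $h$. Replacing $\sigma_h$ by any other pair of mixed actions symmetric at $h$ leaves $\sigma$ attainable in that subgame.*

This holds because $G_h$ fixes $h$ and sends longer histories to longer histories.

**(M) Matching.** *If $x$ and $x'$ are undistinguished at $h$, there is a bijection $y\mapsto y'$ from the replies to $x$ onto the replies to $x'$ such that $y$ and $y'$ are undistinguished at $h$, $r(x,y)=r(x',y')$, and the subgames $hxy$ and $hx'y'$ have the same set of attainable payoffs.*

To see this, write $x'=gx$ with $g\in G_h$ and take $y'=gy$. Then $g$ carries the subgame $hxy$, with its payoffs and its constraints (2), onto the subgame $hx'y'$.

## 4. OPTIMAL AND EQUILIBRIUM PLAY

**THEOREM 1** (Crawford and Haller): *In a repeated game of Section 3, let attainability be defined by (2), or in any other way that satisfies (F) and (M). If $\sigma$ is subgame-optimal, then in no subgame can either player gain by changing to another strategy, attainable or not. That is, $\sigma$ is a subgame-perfect equilibrium.*

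**PROOF:** Let $V(h)$ be the payoff of $\sigma$ in the subgame $h$, and put

$$
m_h(x,y)=r(x,y)+aV(hxy)-V(h),\qquad \gamma_h(x)=\sum_{y}\sigma_h(y)\,m_h(x,y), \tag{3}
$$

where $y$ ranges over the replies to $x$. Thus $\gamma_h(x)$ is the gain from playing $x$ at $h$ and then returning to $\sigma$. Since $V$ is the largest attainable payoff in each subgame, (M) gives $m_h(x,y)=m_h(x',y')$, and (F) gives $\sigma_h(y)=\sigma_h(y')$. Hence $\gamma_h$ is symmetric at $h$.

Fix $h$, let $S=\{x\in A:\gamma_h(x)>0\}$, and for $\varepsilon>0$ let $w=\sigma_h+\varepsilon\mathbf 1_S$. Then $w$ is symmetric at $h$, and it remains so when each player's weights are rescaled to sum to one. (If an action of R is undistinguished from one of C, the bijection in (M) makes the two totals equal.) By (F), playing the rescaled $w$ at $h$ and following $\sigma$ afterward is attainable in the subgame $h$. Its payoff minus $V(h)$ is a positive multiple of

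$$
\sum_{i\in A_R}\sum_{j\in A_C}w(i)w(j)\,m_h(i,j)
=\varepsilon\sum_{x\in S}\gamma_h(x)+\varepsilon^2\sum_{i\in S\cap A_R}\ \sum_{j\in S\cap A_C}m_h(i,j). \tag{4}
$$

There is no constant term because $\sigma$ itself earns $V(h)$. If $S$ were nonempty, (4) would be positive for small $\varepsilon$, contrary to optimality. So $\gamma_h\le0$ at every $h$.

Now, from any history $h_0$, let one player use an arbitrary strategy while his partner follows $\sigma$. Write $x_t$ for his actions, $y_t$ for his partner's, and $h_t$ for the resulting histories. His gain is

$$
E\sum_t a^t r(x_t,y_t)-V(h_0)=E\sum_t a^t m_{h_t}(x_t,y_t)=E\sum_t a^t\gamma_{h_t}(x_t)\le0. \tag{5}
$$

The first equality is a telescoping sum, valid because $a<1$ and $V$ is bounded and vanishes at terminal histories. The second holds because, given $h_t$ and $x_t$, the reply $y_t$ is drawn according to $\sigma_{h_t}$. *Q.E.D.*

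On the way to their theorem, CH also show that optimality in the whole game alone yields a Nash equilibrium. The proof above does not need this fact, but it can be recovered from the one-stage case.

**COROLLARY:** *If attainability is defined by (2), a combination that is optimal in the whole game is a Nash equilibrium.*

**PROOF:** Let $\sigma$ be optimal, and let $s$ be any behavior strategy of either player. Form the one-stage game whose actions are the two strategies in $\sigma$ and the finitely many images of $s$ under $G$, with the repeated-game payoffs. The group $G$ acts on this game by relabelings.

As in Kuhn (1953), a finite lottery over a player's strategies is equivalent to the behavior strategy that averages them at each history. Each is weighted by its lottery probability times the probability it gives to the player's own past actions, and play is uniform if all these weights vanish. This rule turns $G$-invariant pairs of lotteries into attainable combinations. Hence $\sigma$ is optimal in the one-stage game, and by Theorem 1 the deviation $s$ is not profitable. *Q.E.D.*

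## 5. AN ADDITIONAL EXAMPLE

CH's Appendix defines symmetric actions through the coarsest *compatible* partitions of $A_R$ and $A_C$, a notion recalled in our Appendix. In every game that CH display, this agrees with the definition by relabelings. In general it is coarser, and then their conclusion can fail.

Let $a>0$, and let the following game be played twice with no common language:

$$
\begin{pmatrix}
2&1&0&0&0\\
1&2&0&0&0\\
0&0&2&1&0\\
0&0&0&2&1\\
0&0&1&0&2
\end{pmatrix}.
$$

The five diagonal pairs are strict equilibria. Every row and column is a rearrangement of $(2,1,0,0,0)$, so the one-cell partitions are compatible. Under CH's Appendix, both players must therefore randomize uniformly in the first stage. For the second stage, let history distinguish actions as in Section 3. The resulting partitions are compatible and refine the initial ones, as CH require.

A relabeling permutes the diagonal pairs, and so acts on the indices $1,\dots,5$. It preserves the blocks $\{1,2\}$ and $\{3,4,5\}$, since these are the connected components of the nonzero entries and differ in size. A second-stage payoff of 2 is attainable after $h$ exactly when some index is fixed by all of $G_h$.

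If R played $i$ and C played $j$, then $G_h$ preserves the set $\{i,j\}$. There are three possibilities.

- If $i=j$, or if $i$ and $j$ lie in different blocks, then $i$ is fixed.
- If $i$ and $j$ are distinct members of the large block, its third member is fixed.
- If $\{i,j\}=\{1,2\}$, no index is fixed. For $G_h$ contains the rotation $(3\,4\,5)$, and also the relabeling that exchanges row $k$ with column $\pi(k)$, where $\pi=(1\,2)(4\,5)$. The best attainable payoff is then some $v<2$.

To obtain a subgame-optimal combination, choose optimal second-stage play after one history in each $G$-orbit and extend it by relabeling. Against this combination, R's first-stage actions 3, 4, and 5 earn $3/5+2a$, while actions 1 and 2 earn $a(2-v)/5$ less. Uniform randomization is not a best reply, so the combination is not even a Nash equilibrium.

The only part of (F) and (M) that fails here is the last clause of (M). Actions 1 and 3 have been declared undistinguished although they lead to different opportunities. Players who know the matrix can tell them apart, as definition (2) recognizes, and under that definition Theorem 1 applies.

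## 6. RELATED WORK

Theorem 1 is due to CH, as is the observation that a first-order gain outweighs the second-order effect of both players changing at once. The same observation underlies McLennan's (1998) theorem on optimal symmetric profiles in common-interest games, and Piccione and Rubinstein's (1997) related result for an absent-minded decision maker.

The closest short argument we know is that of Emmons et al. (2022, Theorem 4.0.2). They show that a locally optimal symmetric profile of a finite common-payoff game is an equilibrium, by moving all the players in one orbit toward one profitable action. They treat permutations of players and leave relabelings of actions to future work. Tewolde et al. (2025, Theorem 8) allow both in finite normal-form games, and show that finding a symmetric equilibrium of a team game has the same complexity as gradient descent.

To reach Theorem 1 along these normal-form lines, one must choose a deviation, spread it over the symmetries, mix it with the original strategies, and convert the mixture into attainable behavior strategies. Section 4 replaces these four steps by the choice of the set $S$ and the single line (5). It also applies to partitions that do not come from a group.

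The ingredients are classical. Nash (1951) adds weight to all profitable actions in his fixed-point map, and uses the map's symmetry to prove that symmetric equilibria exist. Brown and von Neumann (1950) give a continuous-time version, and Sandholm (2001) shows that such dynamics increase the potential in potential games. Line (5) is the usual proof of the one-shot deviation principle, which goes back to Blackwell (1965). What is offered here is their combination into a direct proof of CH's theorem.

Definitions like (2) appear in Kuusisto and Rönnholm (2020) and Treutlein et al. (2021). Alós-Ferrer and Kuzmics (2013) compare the different notions of symmetry used in the literature. Section 5 shows that the difference matters for CH's theorem.

## APPENDIX

CH attach to each history $h$ partitions $\boldsymbol R^*(h)$ of $A_R$ and $\boldsymbol C^*(h)$ of $A_C$. These must be *compatible*: two actions in one cell have the same payoffs, up to a permutation of the partner's actions within his cells. Their conditions (A3) and (A4) require mixed actions at $h$ to be constant on cells. Their note B leaves unspecified which partitions belong to which history.

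Call two actions undistinguished at $h$ if they share a cell. If positions are undistinguished at $h$, a payoff-preserving exchange $e$ of the positions pairs off the cells of the two partitions, and we merge each pair.

Conditions (A3) and (A4), with identical play in undistinguished positions, then say that $\sigma_h$ is symmetric at $h$. This gives (F). Further constraints that link histories of equal length do not affect (F), since $h$ is the only history of its length in the subgame $h$.

Compatibility supplies a bijection with the first two properties in (M). For actions of the same player this is its definition. For actions $x$ and $x'$ of different players, apply $e$ and then the permutation that compatibility provides for $ex$ and $x'$.

Theorem 1 therefore holds for CH's partitions whenever these bijections can be chosen to satisfy the last clause of (M). That clause is automatic in one-stage games, for any compatible partitions. It holds for any horizon when the classes are the orbits of $G_h$. This is so whether attainability is imposed as in (2) or only history by history as in (A3) and (A4), because in both cases a relabeling carries the constraints of one subgame onto those of the other. By Section 5, the clause cannot be dropped.
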